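# The Optimal Trade-off Between Privacy, Communication and Regret in Federated Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ agents who play the same $K$-armed stochastic bandit for $T$ time slots and communicate through an untrusted server. Each agent must be $\varepsilon$-differentially private. Li and Song obtained regret $O(\sum_k\log T/\Delta_k+K\sqrt M\log^{3/2}T/\varepsilon)$ with $O(M\log T)$ messages, where $\Delta_k$ is the gap of arm $k$. For every $u\ge1$, we give a protocol with $O(M(u+\log K))$ expected messages and regret
$$O\Big(\sum_{k:\Delta_k>0}\frac{\log T}{\Delta_k}+\frac{K\log T}{\varepsilon}+\frac{\sqrt{MK(1+\Lambda/u)}}{\varepsilon}+M\log^*K\Big).$$
Here $\Lambda$ is of order $\min\{\log T,\log(2+\sqrt{M/K}/\varepsilon)\}$. The first two terms are the regret of a single trusted private learner. We prove a matching lower bound for the third term, valid for fully interactive protocols. For large networks under strong privacy, this determines the optimal additive regret, up to universal constants, at every budget of order $M\log K$ or more.

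## I. Introduction

In a federated multi-armed bandit (MAB) problem, several sites face the same sequential decision problem and pool what they learn. Hospitals comparing treatments are a typical example. Pooling has two costs. Every message consumes network resources, and every message must be perturbed to protect the people behind the data.

Li and Song [1] studied both costs together. Write $\varepsilon$ for the privacy level of each agent, which is $M\epsilon$ in their notation. For $T\ge K$, their main theorem bounds the regret of the algorithm CDP-MAB by
$$O\Big(\sum_{k:\Delta_k>0}\frac{\log T}{\Delta_k}+\frac{K\sqrt M\log^{3/2}T}{\varepsilon}\Big)\tag{1}$$
and its communication by $O(M\log T)$ links. They prove no lower bound.

We ask *what the smallest achievable regret is, given a privacy level and a communication budget.*

We first give an algorithm in which a small group of agents searches for a better arm while the others play a common arm. The group grows only while the evidence for a change keeps accumulating. With $O(M\log K)$ expected messages, whatever the horizon and the gaps, the algorithm reduces the privacy term of (1) by a factor of order at least $\min\{\sqrt{M\log T},\sqrt K\log T\}$. A larger budget reduces it further (Theorem 1).

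We then show that this dependence on the budget is optimal (Theorem 2). For large networks under strong privacy, the best additive regret achievable with $B$ messages is
$$\Theta\Big(\frac{\sqrt{MK}}{\varepsilon}+\frac M\varepsilon\sqrt{\frac{K\log(1/\varepsilon)}{B}}\Big).$$
Privacy therefore has a price in communication. For a fixed number of arms, $O(M)$ messages suffice for order-optimal regret without privacy, whereas $\Theta(M\log(1/\varepsilon))$ are necessary and sufficient in this regime.

Finally, we show that budgets below the order $M\log K$ are not possible in general (Theorem 3).

## II. Related Work

For one trusted learner, Sajed and Sheffet [2] obtained regret $O(\sum_k\log T/\Delta_k+K\log T/\varepsilon)$. This order is optimal [3], and Azize et al. [4] identified the asymptotic constant for Bernoulli rewards. Chowdhury and Zhou [5] reached the same order using secure aggregation, which our model does not provide. The federated algorithms of [6], [7] have privacy terms of order $\log^{2.5}T$. Zhou and Chowdhury [8] gave worst-case regret bounds for linear contextual bandits with per-agent privacy.

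Without privacy, Wang et al. [9] used $O(M\log(MK))$ communication for near-minimax regret and $O(M\log T)$ for gap-dependent regret, and proved an $\Omega(M)$ lower bound. Gap-dependent regret with horizon-free communication was obtained in [10] and [11]. Both costs grow as the smallest gap $\Delta$ shrinks, and the cost in [11] is $O(KM\log(1/\Delta))$. These works use short messages, while ours may hold $O(K)$ numbers, as in [1]. Karpov and Zhang [12] studied the number of rounds. We know of no earlier tight trade-off between messages and private regret in this model.

Several of our tools are borrowed:

- Using each reward in only one noisy sum follows [2].
- Contacting followers only when the recommended arm changes follows [10].
- Our search combines elimination against a reference arm [14], median elimination [13], and the $\log^*$-round schedule of [15].
- The principle that an improving search visits the item of rank $k$ with probability $1/k$ appears in Dürr and Høyer [16]. We prove a noisy version.
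- The quadratic scaling of information under per-agent privacy is familiar from federated estimation [17]. Factorizing a transcript over agents is a standard device from communication complexity, used for local privacy in [18].

## III. System Model and Problem Formulation

### A. Federated Multi-Armed Bandit Framework

There are $M$ agents, $K\ge2$ arms and $T\ge K$ slots. In slot $t$, agent $i$ pulls an arm $a_i(t)$ and receives an independent reward in $[0,1]$. The reward law depends only on the arm, and arm $k$ has mean $\mu_k$.

For the analysis of the algorithm, order the arms so that $\mu_1\ge\dots\ge\mu_K$. Put $\Delta_k=\mu_1-\mu_k$, and let $\Delta$ be the smallest positive gap, or $1$ if there is none. Ties are allowed. Define
$$R(T)=\mathbb E\sum_{t\le T}\sum_{i\le M}\Delta_{a_i(t)},\qquad H=\sum_{k:\Delta_k>0}\frac1{\Delta_k},\qquad L=\lceil\log_2T\rceil .$$
The symbols $O(\cdot)$ and $\lesssim$ hide universal constants, and $\log^*$ is the iterated logarithm to base 2.

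### B. Communication Structure and Cost

We use the master-worker structure. Before the first slot and after every slot there is a fixed finite sequence of turns. In a turn, a designated agent may send a message to the server, or the server may send one to a designated agent. The sender may also stay silent. As in [1], communication causes no delay.

The cost $C(T)$ is the expected number of messages. Both directions are charged, so a broadcast costs one message per recipient. Up to a factor of two, this is the number of two-way links in [1], with link cost $c_1=1$.

### C. Differential Privacy Guarantee

Give agent $i$ a fixed sequence $x\in[0,1]^T$ as its rewards, and let an adaptive adversary play the server and all other agents. The *view* consists of everything the adversary sees, together with the actions of agent $i$.

**Definition 1.** A protocol is $\varepsilon$-differentially private ($\varepsilon$-DP) if, for every agent, every adversary, all $x,x'$ differing in one entry, and every event $O$,
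$$\Pr\{\mathrm{view}(x)\in O\}\le e^\varepsilon\Pr\{\mathrm{view}(x')\in O\}.$$

Changing one reward is the adjacency used in the privacy proof of [1]. The definition there concerns single messages. Ours covers all messages, their timing and the actions jointly. CDP-MAB satisfies it too.

## IV. Centralized Federated Multi-Armed Bandits

Fix a budget parameter $u\ge1$ and put
$$Q=\frac{\sqrt{M/K}}{\varepsilon},\qquad\Lambda=\min\{L,\lceil\log_2(2+Q)\rceil\},\qquad w=\max\{1,\Lambda/u\}.$$

### A. The Confirm-Then-Announce Algorithm (CTA-MAB)

Agent 1, the *leader*, makes all decisions, and the server relays messages. The leader maintains a set $I_r$ of remaining arms, a *reference arm* $Z_r$ and a *public arm* $J_r$. An agent with no assigned task plays the last announced public arm. The parameters are
$$\delta_r=2^{-r},\quad\eta_{r,j}=2^{-r-j/8},\quad\beta_j=16\cdot2^{j/8},\quad h=\lceil8\log_2L\rceil,\quad F_0=2,\quad F_{j+1}=2^{F_j},$$
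$$w_r=\min\Big\{2^{r/4},\ L,\ w\max\Big\{1,\Big(\frac{2^r}{2+Q}\Big)^{1/4}\Big\}\Big\},\qquad N_r=\frac M{w_r}.$$

*1) Private measurement.* To *measure* a nonempty set $A$ with parameters $(\eta,\beta,n)$, put
$$m=\max\{1,\lfloor\lceil n\rceil/|A|\rfloor\},\qquad s=\Big\lceil\frac\beta{\eta^2}+\frac{4(\beta+\sqrt{m\beta})}{\varepsilon\eta}\Big\rceil .$$
Each arm of $A$ receives $s$ fresh pulls, split into $m$ possibly empty blocks of size at most $\lceil s/m\rceil$. The blocks are dealt evenly to agents $1,\dots,\lceil n\rceil$.

An agent replaces each reward $x$ by a Bernoulli$(x)$ bit. For each of its blocks, it reports the sum of the bits plus Laplace noise of scale $1/\varepsilon$. The estimate $Y_k$ is the sum of the reports for arm $k$, divided by $s$. If $n\le1$, the leader works alone and sends nothing.

*2) Search.* A search removes arms that look worse than the reference arm, then holds a tournament among the rest.

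> **Algorithm 1: Search$_r(I,Z)$**
>
> 1. Set $A=I'=I$.
> 2. *Filter.* For $\ell=\max\{1,r-h\},\dots,r$, put $d=r-\ell$. Measure $A$ and, separately, $\{Z\}$ with $(\delta_\ell,\beta_d,2^{-d/4}N_r)$, obtaining $(Y_k)$ and $\theta$. Keep the arms with $Y_k\ge\theta-3\delta_\ell$. If $d=h$, set $I'=A$.
> 3. *Tournament.* For $j=0,1,\dots$, while $|A|>1$, measure $A$ with $(\eta_{r,j},\beta_j\log_2F_j,2^{-j/8}N_r)$. Keep the $\lceil|A|/F_j\rceil$ arms with the largest estimates.
> 4. Return $I'$ and the remaining arm, called the *challenger*.

If $A$ becomes empty, the search stops and returns $I'$ without a challenger. The test that follows is then skipped and counts as a rejection.

*3) Confirmation and announcement.* A challenger becomes public only after passing tests that involve more and more agents.

> **Algorithm 2: CTA-MAB**
>
> Set $I_0=[K]$. Draw $Z_0$ and $J_0$ independently and uniformly, and announce $J_0$. For epochs $r=1,\dots,L$:
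>
> (a) Run Search$_r(I_{r-1},Z_{r-1})$ to get $I_r$ and a challenger $X$. Measure $\{X\}$ and $\{Z_{r-1}\}$ separately with $(\delta_r,\beta_0,N_r)$. Set $Z_r=X$ if the first estimate minus the second is at least $-27\delta_r$. Otherwise set $Z_r=Z_{r-1}$.
>
> (b) Run Search$_r(I_{r-1},Z_{r-1})$ again to get a challenger $X'$. Discard the returned set.
>
> (c) In stages $j=0,\dots,\lfloor\log_2w_r\rfloor$, measure $\{X'\}$ and $\{J_{r-1}\}$ separately with $(\eta_{r,j},\beta_j,2^jN_r)$. Stop and reject if the first estimate minus the second is below $\delta_r+50\eta_{r,j}$. If no stage rejects, set $J_r=X'$ and announce it. Otherwise set $J_r=J_{r-1}$.
>
> Afterwards all agents play $J_L$. The run is cut off at slot $T$.

**Theorem 1 (Performance of CTA-MAB).** *For all $M\ge1$, $T\ge K\ge2$, $\varepsilon>0$ and $u\ge1$, CTA-MAB*

- *is $\varepsilon$-DP;*
- *has cost $C(T)=O\big(M(u+\log\min\{K,1/\Delta\})\big)$, and never sends more than $O(M\log T)$ messages;*
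- *has regret*
$$R(T)=O\Big(LH+\frac{KL}\varepsilon+\frac{\sqrt{MKw}}\varepsilon+M\log^*K\Big).\tag{2}$$

**Remark 1.** A term of order $M$ is unavoidable, because the first slot is played without information. It is absent from (1) because [1] treats sample sizes as real numbers. If the first-epoch sample size of CDP-MAB is at least one, then $M\lesssim L+\sqrt{ML}/\varepsilon$. With a unique best arm, all of (2) is then bounded by (1). Otherwise that sample size must be rounded up, which adds $M\sum_k\Delta_k$ to (1).

*Proof outline.* Each epoch succeeds only with constant probability, which avoids union bounds in the leading privacy term. Later epochs repair failures, and an arm is removed for good only at confidence level $\beta_h\ge16L$.

The key property is that a better arm is at least as likely to win a search. Because the two searches of an epoch are separate, the public arm inherits this property. Roughly, it has rank $k$ with probability at most $1/k$. The number of announcements is then governed by $\sum_k1/k$, and the privacy regret by $\sum_k1/\sqrt k$. False alarms are usually rejected before many agents are involved. Appendix B gives the full proof.

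### B. Limits Under Communication Constraints

Call a protocol *$(\kappa,P)$-good* if $R(T)\le\kappa H+P$ on every Bernoulli instance, where $\kappa\ge1$ and $P\ge0$.

**Theorem 2 (Privacy-communication lower bound).** *Let $M\ge KL$, $Q\ge\max\{\kappa^2,2^{48}\}$ and $T\ge\max\{\varepsilon^{-2},2^{48}\}$. Suppose that an $\varepsilon$-DP protocol is $(\kappa,P)$-good and has $C(T)\le Mu$ on every Bernoulli instance. Then*
$$P\ge\frac{\sqrt{MKw}}{2000\,\varepsilon}.$$

**Remark 2.** The bound allows messages of any length and information carried by silence. It holds even if the server's messages are free. It does use the privacy of actions in Definition 1. The condition $M\ge KL$ loses nothing, since otherwise the second term of (2) dominates the third. We have not optimized the constants.

*Proof outline.* Put $\rho=P/M$. The network must detect a gap $\gamma$ by time about $\rho/\gamma$, which requires information of order $K$ in total over the arms. We show that an upload after slot $t$ supplies $O((\varepsilon\gamma t)^2)$ information. Summed over all dyadic gaps whose deadline has not passed, this is still $O((\varepsilon\rho)^2)$. There are $\Omega(\Lambda)$ gaps to serve, so $Mu(\varepsilon\rho)^2\gtrsim K\Lambda$. See Appendix C.

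The next result explains why the budgets in Theorem 1 start at $M\log K$.

**Theorem 3 (Smallest budget).** *Put $\Gamma=\lceil10^6\kappa K\rceil$ and $t_0=1+\lfloor P^2/M\rfloor$. Suppose that $M\ge\Gamma$ and $T\ge t_0\Gamma^{\log_2K}$. Then every $(\kappa,P)$-good protocol, private or not, has $C(T)\ge0.4M\lfloor\log_2K\rfloor$ on some Bernoulli instance.*

*Proof outline.* We halve the set of best arms at widely separated scales. A constant fraction of the agents must be told of each halving, since they cannot detect it alone in time. See Appendix D.

### C. Performance Analysis

*1) Privacy-regret trade-off.* The table compares the privacy terms and the costs, the latter in the worst case over instances.

| Algorithm | Privacy term | $C(T)$ |
|---|---|---|
| CDP-MAB [1] | $K\sqrt M\log^{3/2}T/\varepsilon$ | $M\log T$ |
| CTA-MAB, $u=1$ | $(K\log T+\sqrt{MK\Lambda})/\varepsilon$ | $M\log K$ |
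| CTA-MAB, $u=\Lambda$ | $(K\log T+\sqrt{MK})/\varepsilon$ | $M(\Lambda+\log K)$ |

In (2), the terms that depend on $M$ stay bounded as $T$ grows.

*2) Communication-regret trade-off.* Let $P^*(B)$ be the infimum of those $P$ for which some $\varepsilon$-DP protocol is $(\kappa,P)$-good and has $C(T)\le B$ on every instance.

**Corollary 1.** *There are universal constants $C_1,C_2$ with the following property. Let $\kappa=C_1L$, $M\ge K\kappa^2$ and $T^{-1/2}\le\varepsilon\le\sqrt{K/M}/\log^*K$. Then for every $B\ge C_2M\log K$,*
$$P^*(B)=\Theta\Big(\frac{\sqrt{MK}}{\varepsilon}+\frac M\varepsilon\sqrt{\frac{K\log(1/\varepsilon)}{B}}\Big).$$

*Proof.* The assumptions give $\max\{\kappa^2,1/\varepsilon\}\le Q\le\varepsilon^{-2}\le T$, so $\Lambda=\Theta(\log(1/\varepsilon))$. They also make the second and fourth terms of (2) at most $\sqrt{MK}/\varepsilon$. Apply Theorem 1 with $u$ a small constant times $B/M$, and Theorem 2 with $u=B/M$. ∎

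## V. Conclusion

We improved both the regret and the communication cost of private federated bandits in the master-worker structure, and proved that the resulting trade-off is optimal for large networks under strong privacy. We have not determined whether the factor $\log^*K$ in (2) is necessary. Our algorithm uses the homogeneity of rewards, so it does not cover the heterogeneous extension in [1].

## Appendix

### A. Useful Facts

**Fact 1.** If $\xi\in[0,1]$, then $\mathbb Ee^{\lambda(\xi-\mathbb E\xi)}\le e^{\lambda^2/8}$. If $\zeta$ is Laplace with scale $1/\varepsilon$ and $|\lambda|\le\varepsilon/2$, then $\mathbb Ee^{\lambda\zeta}=(1-\lambda^2/\varepsilon^2)^{-1}\le e^{2\lambda^2/\varepsilon^2}$.

**Fact 2.** Total variation is at most $\sqrt{\mathrm{KL}/2}$ (Pinsker). Suppose two Bernoulli instances have means in $[1/2,3/4]$ that differ by at most $\gamma$ on each arm. By the chain rule, any experiment with at most $n$ adaptive pulls then has $\mathrm{KL}\le16n\gamma^2/3$.

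**Lemma 1.** *Measure $A$ with $(\eta,\beta,n)$, where $\eta\le1\le\beta$ and $0<n\le M$. Given the past, the estimates are independent and have no atoms. The law of $Y_k$ depends only on $\mu_k$, $|A|$ and the parameters, and is stochastically increasing in $\mu_k$. For either sign and all $x\ge1$,*
$$\Pr\{\pm(Y_k-\mu_k)\ge x\eta\}\le e^{-\beta x}.\tag{3}$$
*The measurement uses at most $4n$ messages. Its number of pulls $V$ and its duration $\tau$ satisfy*
$$V\lesssim\beta|A|\Big(\frac1{\eta^2}+\frac1{\varepsilon\eta}\Big)+\frac{\sqrt{\beta n|A|}}{\varepsilon\eta},\qquad\tau\le1+\frac{2V}n.\tag{4}$$

*Proof.* The variable $sY_k$ is a Binomial$(s,\mu_k)$ variable plus $m$ independent Laplace variables. This gives the claims about its law.

Take $\lambda=2\beta/(s\eta)\le\varepsilon/2$. Fact 1 bounds the probability in (3) by
$$\exp\Big(-2\beta x+\frac{\beta^2}{2s\eta^2}+\frac{8m\beta^2}{s^2\eta^2\varepsilon^2}\Big)\le e^{-2\beta x+\beta}\le e^{-\beta x}.$$

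If $n>1$, relaying the tasks and the reports takes $2\lceil n\rceil\le4n$ messages. The bound on $V=|A|s$ follows from $m\le1+n/|A|$. If $|A|\le\lceil n\rceil$, each agent has at most one block and $m\ge n/(2|A|)$. Otherwise each agent has at most $2|A|/n$ blocks of size $s$. Both cases give the bound on $\tau$. ∎

### B. Proof of Theorem 1

**Privacy.** Fix an agent, and enlarge the view to include all its noisy block sums. The agent ignores new tasks while busy, so each slot belongs to at most one block. The slots of a block are fixed before it begins.

All actions, messages and timing decisions are functions of incoming messages, earlier noisy sums and data-independent coins. Condition on the uniform variables used for Bernoulli rounding. Changing one reward then changes at most one block sum, by at most 1. So at most one factor in the sequential density of the view changes, by a factor of at most $e^\varepsilon$. This proves privacy.

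For the rest of the proof, let all $L$ epochs finish, even beyond slot $T$. This can only increase the regret and the cost.

**Step 1: Better arms survive more often.** Regard steps on an empty set, and tournament steps on a singleton, as doing nothing. A search then has a fixed number of steps.

**Lemma 2.** *Start a search at any step from a fixed set $A$, with a fixed reference arm. Let $A'$ be the set at a fixed later step. If $k,k'\in A$ and $\mu_k\le\mu_{k'}$, then for every $f\ge0$,*
$$\mathbb E[\mathbf 1\{k\in A'\}f(|A'|)]\le\mathbb E[\mathbf 1\{k'\in A'\}f(|A'|)].$$

*Proof.* Let $v_j(k,A)$ be the left side when the search starts at step $j$ from $A$. We show by backward induction that, for every set $D$ containing neither $k$ nor $k'$,

(i) $v_j(k,D\cup\{k\})\le v_j(k',D\cup\{k'\})$;

(ii) $v_j(k,D\cup\{k,k'\})\le v_j(k',D\cup\{k,k'\})$.

Both are equalities at the final step. For an earlier step, condition on the estimates of $D$, and on $\theta$ in a filter step. These have the same law on both sides, because the set sizes agree. The surviving part of $D$ is determined by these values and by the number of survivors among $k,k'$.

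In (i), arm $k'$ survives with at least the probability of $k$, and it is accompanied by the same part of $D$. Apply (i) at the next step.

In (ii), the survival indicators of $k$ and $k'$ are $\chi(Y_k,Y_{k'})$ and $\chi(Y_{k'},Y_k)$. Here $\chi$ is nondecreasing in its first argument and nonincreasing in its second. By Lemma 1, $k'$ is at least as likely to survive as $k$. Hence "only $k'$ survives" is at least as likely as "only $k$ survives". These two outcomes leave the same part of $D$, so (i) compares them. If both arms survive, apply (ii). ∎

Write $\bar\Delta(A)$ for the average gap in $A$, with $\bar\Delta(\emptyset)=0$. In a tournament started from $A$, the set sizes are deterministic, and by Lemma 2 the inclusion probabilities are nonincreasing in the gap. Chebyshev's sum inequality therefore gives, for every later set $A'$ of the tournament,
$$\mathbb E[\bar\Delta(A')\mid A]\le\bar\Delta(A).\tag{5}$$

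**Step 2: The good event.** Let $\mathcal E_r$ be the event that, in line (a) of epochs $1,\dots,r$, every estimate in a filter step with $d=h$ has error at most $\delta_\ell$. Put $\mathcal E=\mathcal E_L$. Since $\beta_h\ge16L$,
$$\Pr(\mathcal E^c)\le2L(K+1)e^{-16L}\le T^{-2}.$$
So $\mathcal E^c$ contributes at most $M$ to the regret of the actual run.

On $\mathcal E_r$, an arm $k'$ removed in such a step has $\Delta_{k'}>\delta_\ell$. Any arm $k$ kept in that step has $Y_k>Y_{k'}$, so $\Delta_k<\Delta_{k'}+2\delta_\ell<3\Delta_{k'}$. For $b\ge0$, define
$$G_b=\{k:\Delta_k\le2^{-b}\},\quad g_b=|G_b|,\quad\mathcal B_b=G_b\setminus G_{b+1},\quad p_b=1-\frac{g_{b+3}}{g_b}.$$
We have shown that, on $\mathcal E_r$,
$$1\in I_r,\qquad\text{and}\qquad I_r\cap\mathcal B_b\ne\emptyset\ \Longrightarrow\ G_{b+3}\subseteq I_r.\tag{6}$$

Call a nonnegative vector $v$ of total mass at most 1 *ordered* if $v_k\le v_{k'}$ whenever $k\in\mathcal B_b$ and $k'\in G_{b+3}$. An ordered vector satisfies
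$$v(\mathcal B_b)\le\frac{|\mathcal B_b|}{|\mathcal B_b|+g_{b+3}}\le p_b.\tag{7}$$
Fix the inputs of a search in epoch $r$, on $\mathcal E_{r-1}$, and let $A$ be its set at any fixed step. By Lemma 2 and (6), the vector $v_k=\mathbb E[\mathbf 1\{k\in A\}/|A|]$ is ordered, where $0/0=0$. In particular, the law of the challenger is ordered.

Let $\mathcal R$ be generated by $Z_0$ and the estimates of line (a) in all epochs. It determines $\mathcal E$. Line (a) never uses the outcomes of lines (b) and (c), and the law of a measurement does not depend on its starting time. We may therefore generate $\mathcal R$ first. Given $\mathcal R$, the search in line (b) has its usual law with inputs $(I_{r-1},Z_{r-1})$, and it is independent of $J_{r-1}$.

**Step 3: Accuracy.** Put $\sigma=\sum_{j\ge0}e^{-\beta_j}$ and $q=2^{-17}$, so that $7\sigma\le q$. Suppose $1\in I_{r-1}$. Whatever the reference arm is, arm 1 passes the filter except with probability $2\sigma$.

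Consider tournament step $j$. The best current arm is underestimated by $\eta_{r,j}$ with probability at most $e^{-\beta_j}$. By Markov's inequality, at least $|A|/F_j$ arms are overestimated by $\eta_{r,j}$ with probability at most $F_je^{-\beta_j\log_2F_j}\le2e^{-\beta_j}$. If neither event occurs, the best mean in the set falls by at most $2\eta_{r,j}$. Since $2\sum_j\eta_{r,j}\le25\delta_r$, the search returns a challenger of gap at most $25\delta_r$, except with probability $5\sigma$.

Line (a) accepts such a challenger except with probability $2\sigma$. So does line (c) if $\Delta_{J_{r-1}}\ge78\delta_r$, because the true advantage is then at least $53\delta_r$. Hence each of the following has conditional probability at least $1-q$:
$$X\text{ is accepted and }\Delta_{Z_r}\le25\delta_r;\qquad\qquad\Delta_{J_r}\le78\delta_r.\tag{8}$$

In either line, (3) shows that a challenger worse than its opponent by at least $x\delta_r$, with $x\ge32$, is accepted with probability at most
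$$2e^{-8(x-27)}\le e^{-x}.\tag{9}$$

Let $D_r$ denote either $\Delta_{Z_r}$ or $\Delta_{J_r}$. By (9), the eighth conditional moment of $(D_r-D_{r-1})_+$ is $O(\delta_r^8)$. With (8), the conditional expectation of $(D_r/\delta_r)^8$ is at most $O(1)+2^{16}q\,(D_{r-1}/\delta_{r-1})^8$. Since $2^{16}q=1/2$, induction gives
$$\mathbb E[\mathbf 1_{\mathcal E_r}\Delta_{Z_r}^8]\lesssim\delta_r^8,\qquad\qquad\mathbb E[\Delta_{J_r}^8\mid\mathcal R]\lesssim\delta_r^8\ \text{ on }\mathcal E.\tag{10}$$

**Step 4: The law of the public arm.** Condition on $\mathcal R$, on the event $\mathcal E$. Let $\lambda_r$ be the law of $J_r$, and let $\pi_r$ be the possibly defective law of $X'$. We claim that
$$\lambda_r(\mathcal B_b)\lesssim p_b\,2^{-8(r-b)_+}.\tag{11}$$

Let $\alpha_r(k,j)$ be the probability that line (c) accepts challenger $k$ against public arm $j$. By Lemma 1, it is nondecreasing in $\mu_k$ and nonincreasing in $\mu_j$. By Step 2,
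$$\lambda_r(k)=\lambda_{r-1}(k)\Big(1-\sum_j\pi_r(j)\alpha_r(j,k)\Big)+\pi_r(k)\sum_j\lambda_{r-1}(j)\alpha_r(k,j).$$
The factors multiplying $\lambda_{r-1}(k)$ and $\pi_r(k)$ are nonnegative and nondecreasing in $\mu_k$. Since $\lambda_0$ and every $\pi_r$ are ordered, every $\lambda_r$ is ordered. So (7) proves (11) for $r<b+8$.

Let $r\ge b+8$. The gaps in $\mathcal B_b$ exceed $128\delta_r$, so by (8) a public arm in $\mathcal B_b$ is retained with probability at most $q$. By (9) and (10), a given challenger in $\mathcal B_b$ is accepted with probability at most
$$\Pr\{\Delta_{J_{r-1}}>2^{-b-2}\mid\mathcal R\}+\exp(-2^{r-b-2})\lesssim2^{-8(r-b)}.$$
Thus $\lambda_r(\mathcal B_b)\le q\lambda_{r-1}(\mathcal B_b)+O(p_b2^{-8(r-b)})$. As $2^8q\le1/2$, induction proves (11).

**Step 5: The measured sets.** Call a random set $A$ *$\ell$-regular* if, for all $b\ge0$,
$$\mathbb E[\mathbf 1_{\mathcal E}|A\cap\mathcal B_b|]\lesssim|\mathcal B_b|\,2^{-8(\ell-b)_+},\qquad\mathbb E\Big[\mathbf 1_{\mathcal E}\frac{|A\cap\mathcal B_b|}{|A|}\Big]\lesssim p_b.\tag{12}$$

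**Lemma 3.** *In either search of epoch $r$, the set entering filter step $\ell$ is $\ell$-regular, and the set leaving the filter is $r$-regular. The set $\{Z_{r-1}\}$ is $\ell$-regular for all $\ell\le r$.*

*Proof.* For the sets of a search, the second bound follows from Step 2.

For the first bound, treat the set leaving the filter as the case $\ell=r+1$. We may assume $\ell\ge b+6$. An arm of the set has passed a filter step of precision $\delta_{\ell-1}$. This happened in the current search, or in line (a) of the previous epoch if $\ell=r-h$. In both cases the reference arm was $Z_t$ for some $t\ge\ell-2$.

By (10), $\Pr\{\mathcal E,\ \Delta_{Z_t}>2^{-b-2}\}\lesssim2^{-8(\ell-b)}$. If instead $\Delta_{Z_t}\le2^{-b-2}$, an arm of $\mathcal B_b$ passes only if one of two errors exceeds $2^{\ell-b-5}\delta_{\ell-1}$. By (3), this also has probability $O(2^{-8(\ell-b)})$.

For $\{Z_{r-1}\}$, the first bound follows from (10). By (7) and (8),
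$$\Pr\{\mathcal E_r,\ Z_r\in\mathcal B_b\}\le p_b+q\Pr\{\mathcal E_{r-1},\ Z_{r-1}\in\mathcal B_b\}.$$
Since $Z_0$ is uniform, these probabilities are at most $2p_b$. ∎

**Step 6: A cost function.** Define
$$\phi_\ell(z)=Lz\Big(4^\ell+\frac{2^\ell}\varepsilon\Big)+\frac{2^\ell}\varepsilon\sqrt{Mw_\ell z},\qquad f_b=2^{-b}\phi_b(g_b),\qquad\Phi=LH+\frac{KL+\sqrt{MKw}}\varepsilon.$$
Since $w_\ell\le w_{\ell+1}\le2^{1/4}w_\ell$, we have $2\phi_\ell\le\phi_{\ell+1}\le4\phi_\ell$.

Let $A$ be $\ell$-regular. Then $\mathbb E[\mathbf 1_{\mathcal E}|A|]\lesssim\sum_{b\le\ell}2^{-8(\ell-b)}g_b$. The function $\phi_\ell$ is concave and subadditive, and $\phi_\ell(tz)\le\sqrt t\,\phi_\ell(z)$ for $t\le1$. Hence
$$\mathbb E[\mathbf 1_{\mathcal E}\phi_\ell(|A|)]\lesssim\sum_{b\le\ell}2^{-2(\ell-b)}2^bf_b.\tag{13}$$

Next, Cauchy-Schwarz, (12) and $|\mathcal B_b|\le p_bg_b$ give
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\frac{|A\cap\mathcal B_b|}{\sqrt{|A|}}\Big]\lesssim p_b\sqrt{g_b}\,2^{-4(\ell-b)_+}.$$
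Since $\bar\Delta(A)\le\sum_b2^{-b}|A\cap\mathcal B_b|/|A|$, we obtain
$$\mathbb E[\mathbf 1_{\mathcal E}\phi_\ell(|A|)\bar\Delta(A)]\lesssim\sum_b2^{-b}p_b2^{-4(\ell-b)_+}\phi_\ell(g_b)\le\sum_b2^{-|\ell-b|}p_bf_b.\tag{14}$$

**Lemma 4.** *For every integer $x\ge0$, $\sum_{b\ge0}p_{b+x}f_b\lesssim(1+x)\Phi$.*

*Proof.* We have $p_{b+x}g_b\le g_b-g_{b+x+3}$, and every arm $k\in G_b$ has $k\le g_b$. Therefore
$$p_{b+x}f_b\le\sum_{k\in G_b\setminus G_{b+x+3}}\Big(L2^b+\frac L\varepsilon+\frac1\varepsilon\sqrt{\frac{Mw_b}k}\Big).$$
Only suboptimal arms appear. Each appears for at most $x+3$ values of $b$, all with $2^b\le1/\Delta_k$. For these values, $w_b\le w$ if $\Delta_k\ge1/Q$, and $w_b\le L$ always.

Let $k^*$ be the number of arms with $0<\Delta_k<1/Q$, so that $Qk^*\le H$. The sum of $k^{-1/2}$ over any $n$ distinct indices is at most $2\sqrt n$. So the total is at most
$$(x+3)\Big(LH+\frac{KL}\varepsilon+\frac{2\sqrt{MKw}}\varepsilon+\frac{2\sqrt{MLk^*}}\varepsilon\Big).$$
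The last term equals $2Q\sqrt{KLk^*}$, which is at most $QK+LQk^*\le\sqrt{MK}/\varepsilon+LH$. ∎

**Step 7: Regret.** For a measurement of $z$ arms, put $\widetilde V=(M/n)V\ge V$ and $y=M\beta z/n$. By (4),
$$M\tau\le M+2\widetilde V,\qquad\widetilde V\lesssim y\Big(\frac1{\eta^2}+\frac1{\varepsilon\eta}\Big)+\frac{\sqrt{My}}{\varepsilon\eta}.$$
We apply this to the three kinds of measurement in epoch $r$.

- *Filter step $\ell=r-d$.* Here $y\lesssim2^{3d/8}w_rz$ and $w_r\le\min\{L,2^{d/4}w_\ell\}$, so $\widetilde V\lesssim2^{d/2}\phi_\ell(z)$. Using (4) directly, with $2^{h/8}\le2L$, we also get $V\lesssim(2^{(d-h)/8}+2^{-d/16})\phi_\ell(z)$.
- *Step $j$ of a tournament that started with $z$ arms.* The current size $z_j\ge2$ is at most $2z/(F_0\cdots F_{j-1})$, so $z_j\log_2F_j\le4z2^{-j}$. Thus $y\lesssim2^{-3j/4}w_rz$ and $\widetilde V\lesssim2^{-j/4}\phi_r(z)$.
- *Stage $j$ of line (c).* Here $y\lesssim2^{-7j/8}w_r$, so $\widetilde V\lesssim2^{-j/4}\phi_r(1)$. The comparison in line (a) costs the same as stage 0.

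*Step 7.1: Exploration.* Consider all measurements except those of $J_{r-1}$ in line (c). Measuring $A$ costs regret $V\bar\Delta(A)$.

For a fixed filter level $\ell$, the coefficients $2^{(d-h)/8}+2^{-d/16}$ sum to $O(1)$ over $0\le d\le h$. By (5), a tournament started from $A$, together with the later measurements of its winner, has conditional expected regret $O(\phi_r(|A|)\bar\Delta(A))$. Measuring $Z_{r-1}$ in the comparison of line (a) costs $O(\phi_r(1)\Delta_{Z_{r-1}})$.

By Lemma 3, inequality (14) applies to all these sets. By Lemma 4, their total expected regret on $\mathcal E$ is
$$\lesssim\sum_\ell\sum_b2^{-|\ell-b|}p_bf_b\lesssim\Phi.$$

*Step 7.2: Exploitation.* Every other pull in epoch $r$ is a pull of $J_{r-1}$. Let $\tau_r$ be the duration of the two searches plus the largest possible duration of the tests in lines (a) and (c). Given $\mathcal R$, it is independent of $J_{r-1}$.

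An epoch has $O(r+\log^*K)$ measurements, since $\log_2w_r\le r/4$. The bounds on $\widetilde V$ and (13) give
$$M\,\mathbb E[\mathbf 1_{\mathcal E}\tau_r]\lesssim M(r+\log^*K)+\sum_{c\le r}2^{(r-c)/2}2^cf_c.$$
On $\mathcal E$, inequality (11) gives the deterministic bound
$$\mathbb E[\Delta_{J_{r-1}}\mid\mathcal R]\lesssim\sum_b2^{-b}p_b2^{-8(r-b)_+}\lesssim2^{-r}.$$
Multiplying and summing over $r$, the exploitation regret on $\mathcal E$ is
$$\lesssim M\log^*K+\sum_{b,c\ge0}2^{c-b}p_bf_c\sum_{r\ge c}2^{(r-c)/2-8(r-b)_+}.$$

If $b=c+x$ with $x\ge0$, the inner sum is $O(2^{x/2})$. By Lemma 4, these terms total $O(\sum_x2^{-x/2}(1+x)\Phi)=O(\Phi)$. If $b<c$, the inner sum is $O(2^{-8(c-b)})$, and $f_c\le2^{c-b}f_b$. These terms total $O(\sum_bp_bf_b)=O(\Phi)$.

After epoch $L$, the regret on $\mathcal E$ is $O(MT2^{-L})=O(M)$ by (10). This proves (2).

**Step 8: Communication.** By Lemma 1, lines (a) and (b) use $O(N_r)$ messages, and line (c) uses $O(M)$. This gives the deterministic bound $O(ML)$, so $\mathcal E^c$ contributes $O(M)$ to $C(T)$. The definition of $w_r$ gives
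$$\sum_{r\le L}N_r\le M\Big(\sum_{r\ge1}2^{-r/4}+1+\frac{\Lambda+6}w\Big)=O(Mu).$$

For line (c), condition on $X'$ and $J_{r-1}$. Let $D$ be the mean of $X'$ minus that of $J_{r-1}$, and let $\alpha$ be the acceptance probability. Fix a stage $j$.

If $D\le\delta_r+48\eta_{r,j}$, stage $j$ is passed with probability at most $2e^{-\beta_j}$. Otherwise $D\ge\delta_r+52\eta_{r,j'}$ for all $j'>j$, because $48\cdot2^{1/8}>52$. In that case all later stages are passed with probability at least $1/2$.

So stage $j+1$ is reached with probability at most $2e^{-\beta_j}+2\alpha$. Including the announcement, line (c) has expected cost $O(N_r+M\alpha)$.

If $\Delta_{J_{r-1}}\le\delta_r$, then $D\le\delta_r$. The last stage then gives $\alpha\le2\exp(-\beta_{\lfloor\log_2w_r\rfloor})\lesssim1/w_r$, so $M\alpha\lesssim N_r$. By (11), the expected number of other epochs on $\mathcal E$ is
$$\lesssim\sum_b\sum_{r>b}p_b2^{-8(r-1-b)}\lesssim\sum_bp_b.$$
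Finally, $p_b\le\ln(g_b/g_{b+3})$ gives $\sum_bp_b\le3\ln K$. Also $p_b=0$ when $2^{-b}<\Delta$, so $\sum_bp_b\le1+\log_2(1/\Delta)$. This proves the bound on $C(T)$. ∎

### C. Proof of Theorem 2

Put $P'=\sqrt{MKw}/(1000\varepsilon)$, and suppose that $P<P'/2$. Since $Kw\le KL\le M$,
$$\alpha:=\frac{12\varepsilon P'}M=0.012\sqrt{Kw/M}\le0.012.$$

**Step 1: Instances.** Under $\mathbb P_0$, all arms are Bernoulli$(1/2)$. For a gap $\gamma$, let $\mathbb P_k$ raise the mean of arm $k$ to $1/2+\gamma$. We use the gaps $\gamma=2^{-2},\dots,2^{-D-1}$, where
$$D=\lfloor\tfrac14\log_2\min\{Q,T\}\rfloor-1\ge\Lambda/5.$$
On these instances, $\kappa H\le KQ^{3/4}\le KQ/2000\le P'/2$. So the regret is at most $P'$.

For some $k$, the first slot alone costs at least $M\gamma/2$ under $\mathbb P_k$. Hence $P'\ge M\gamma/2$, and
$$t_\gamma:=\Big\lceil\frac{4P'}{M\gamma}\Big\rceil\le\frac{6P'}{M\gamma}=\frac\alpha{2\varepsilon\gamma}\le T.$$
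Under each $\mathbb P_k$, arm $k$ must receive at least $3/4$ of the pulls in the first $t_\gamma$ slots, in expectation. In Steps 2 to 4, we fix $\gamma$ and stop the protocol at slot $t_\gamma$.

**Step 2: Likelihood ratios.** Encode the reward of agent $i$ in slot $t$ as $\xi_{i,t}\in\{-1,1\}$. The likelihood ratio of $\mathbb P_k$ to $\mathbb P_0$ through slot $t$ is $\prod_iW^{i,k}_t$, where
$$W^{i,k}_t=\prod_{s\le t}\big(1+2\gamma\xi_{i,s}\mathbf 1\{a_i(s)=k\}\big).$$

Let $\mathcal F_n$ be generated by the server's coins, any shared coins, and the outcomes of the first $n$ turns. Under $\mathbb P_0$, the agents' private data (rewards and private coins) are independent. The outcome of an agent's turn is a function of its own data and $\mathcal F_{n-1}$. The outcome of a server turn is $\mathcal F_{n-1}$-measurable. By induction, the private data remain independent given $\mathcal F_n$, and a turn of one agent leaves the conditional laws of the others unchanged.

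For a turn $n$ following slot $t$, put $\rho^{i,k}_n=\mathbb E_0[W^{i,k}_t\mid\mathcal F_n]$. The likelihood ratio on $\mathcal F_n$ is then $\prod_i\rho^{i,k}_n$. New rewards are independent of the past and of the chosen arm. So the vector $\rho^i_n=(\rho^{i,k}_n)_k$ is a martingale that starts at $\mathbf 1$ and moves only in turns of agent $i$.

Let $\mathcal G$ be generated by $\mathcal F_n$ and the first $t$ actions of agent $i$, and let $n_{i,k}$ count its pulls of arm $k$ in these slots. The prior of $(\xi_{i,s})_{s\le t}$ is uniform. By Definition 1, its posterior probabilities given $\mathcal G$ change by a factor of at most $e^\varepsilon$ when one sign is flipped. So the mean of one sign, given $\mathcal G$ and the other signs, is at most $\tanh(\varepsilon/2)\le\varepsilon/2$ in absolute value.

Integrating out the factors of $W^{i,k}_t$ one at a time gives
$$(1-\varepsilon\gamma)^{n_{i,k}}\le\mathbb E_0[W^{i,k}_t\mid\mathcal G]\le(1+\varepsilon\gamma)^{n_{i,k}}.$$
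Since $2\varepsilon\gamma t\le\alpha$ and $\sum_kn_{i,k}=t$, it follows that
$$\big|\mathbb E_0[W^{i,k}_t\mid\mathcal G]-1\big|\le2\varepsilon\gamma n_{i,k},\qquad\|\rho^i_n-\mathbf 1\|_2\le\|\rho^i_n-\mathbf 1\|_1\le2\varepsilon\gamma t\le\alpha.\tag{15}$$

**Step 3: Information supplied by uploads.** Let $\mathcal F$ and $\rho^i$ denote the final values, and put $\mathcal I_\gamma=\sum_k\mathrm{KL}(\mathbb P_0|_{\mathcal F}\,\|\,\mathbb P_k|_{\mathcal F})$. For $z\ge1/2$ we have $-\ln z\le1-z+(z-1)^2$. Hence
$$\mathcal I_\gamma\le\sum_i\mathbb E_0\|\rho^i-\mathbf 1\|_2^2=\sum_i\sum_n\mathbb E_0\|\rho^i_n-\rho^i_{n-1}\|_2^2.$$

Consider a turn of agent $i$ after slot $t$, in which it sends a message with conditional probability $p$. On silence, $\rho^i_n$ equals an $\mathcal F_{n-1}$-measurable vector $\rho^\circ$, which obeys (15). If $p=1$, take $\rho^\circ=\mathbf 1$. The conditional mean minimizes squared distance, so
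$$\mathbb E_0[\|\rho^i_n-\rho^i_{n-1}\|_2^2\mid\mathcal F_{n-1}]\le\mathbb E_0[\|\rho^i_n-\rho^\circ\|_2^2\mid\mathcal F_{n-1}]\le4p(2\varepsilon\gamma t)^2.$$

Let $U_t$ be the expected number of uploads after slot $t$ under $\mathbb P_0$. It does not depend on $\gamma$, and $\sum_tU_t\le Mu$. Together with (15), we have shown
$$\mathcal I_\gamma\le\min\Big\{M\alpha^2,\ 4\sum_{t\le t_\gamma}U_t(2\varepsilon\gamma t)^2\Big\}.\tag{16}$$

**Step 4: Information required.** Put $\psi_k=(Mt_\gamma)^{-1}\sum_i\mathbb E_0[n_{i,k}\mid\mathcal F]$, so that $\psi_k\ge0$ and $\sum_k\psi_k=1$. By conditional independence and (15),
$$\mathbb E_kn_{i,k}=\mathbb E_0\Big[\mathbb E_0[n_{i,k}W^{i,k}_{t_\gamma}\mid\mathcal F]\prod_{j\ne i}\rho^{j,k}\Big]\le\frac{1+\alpha}{1-\alpha}\,\mathbb E_k\big[\mathbb E_0[n_{i,k}\mid\mathcal F]\big].$$
The factor is at most $6/5$, so Step 1 gives $\mathbb E_k\psi_k\ge5/8$ for every $k$. Averaging over $k$ and using the inequalities of Pinsker and Jensen,
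$$\frac58\le\frac1K+\sqrt{\frac{\mathcal I_\gamma}{2K}}.$$
Since $K\ge2$, this gives $\mathcal I_\gamma\ge K/32$.

**Step 5: Summing over gaps.** The first bound in (16) gives $\alpha^2\ge K/(32M)$.

For a fixed $t$, every gap with $t\le t_\gamma$ has $2\varepsilon\gamma t\le\alpha$. The gaps are dyadic, so the squares of these quantities sum to at most $4\alpha^2/3$. Summing the second bound in (16) over the $D$ gaps gives
$$\frac{DK}{32}\le\frac{16}3\alpha^2Mu.$$
Since $D\ge\Lambda/5$, the two bounds yield $\alpha^2\ge Kw/(855M)$. This contradicts $\alpha=0.012\sqrt{Kw/M}$. ∎

### D. Proof of Theorem 3

Put $n=\lfloor\log_2K\rfloor$, $t_j=t_0\Gamma^j$ and $\gamma_j=1/(100\sqrt{Mt_{j-1}})$. Let $S_0=[K]$. For $j=1,\dots,n$, draw $S_j$ uniformly among the subsets of $S_{j-1}$ of size $\lfloor|S_{j-1}|/2\rfloor$. Let $\nu_j$ be the Bernoulli instance with means
$$\mu_k=\frac12+\sum_{l\le j}\gamma_l\mathbf 1\{k\in S_l\}\in[1/2,3/4].$$
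Write $\mathbb P_j$ for probability under $\nu_j$, averaged over the sets. For $j\ge1$, every arm outside $S_j$ has gap at least $\gamma_j$ under $\nu_j$. Since $P\le1/\gamma_1$, the regret under $\nu_j$ is at most $2\kappa K/\gamma_j$.

Let $\mathcal U_{i,j}$ be the event that the server sends agent $i$ a message after one of the slots $t_{j-1},\dots,t_j-1$. Consider a copy of agent $i$ that receives only silence after slot $t_{j-1}$. Couple its coins and rewards with those of the real agent. Outside $\mathcal U_{i,j}$, the two act identically through slot $t_j$.

The actions of the copy through slot $t_j$ depend on at most $Mt_{j-1}+t_j\le2Mt_{j-1}$ pulls. Under $\mathbb P_{j-1}$, they are independent of $S_j$ given $S_0,\dots,S_{j-1}$. So each lies outside $S_j$ with probability at least $1/2$. By Fact 2, this probability changes by at most $0.024$ under $\mathbb P_j$.

For $j<n$, the means of $\nu_j$ and $\nu_n$ differ by at most $2\gamma_{j+1}$. Fact 2 therefore gives $|\mathbb P_j(\mathcal U_{i,j})-\mathbb P_n(\mathcal U_{i,j})|\le0.033$. Counting the regret under $\nu_j$ in slots $t_{j-1}+1,\dots,t_j$, we obtain
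$$\gamma_j(t_j-t_{j-1})\sum_i\big(0.44-\mathbb P_n(\mathcal U_{i,j})\big)\le\frac{2\kappa K}{\gamma_j}.$$
Now $\gamma_j^2(t_j-t_{j-1})=10^{-4}(\Gamma-1)/M\ge50\kappa K/M$. Hence $\sum_i\mathbb P_n(\mathcal U_{i,j})\ge0.4M$.

The $n$ time windows are disjoint, so the expected number of messages under $\mathbb P_n$ is at least $0.4Mn$. Some realization of the sets attains this bound. ∎
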